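# A PERFECT CUE THAT FADES TAKES AT MOST HALF OF A NOISY FEATURE

Claude

*Autonomous unpublished manuscript*

## Abstract

A cue that always reveals the label makes a noisy feature useless for prediction. We ask what logistic training nevertheless learns about that feature, as measured on inputs with the cue removed. The answer depends on the distribution function $G$ of the cue's amplitude. If $G(2z)\le D\,G(z)$ for some constant $D$, gradient flow in every smooth, expressive kernel model drives the cue-free logit to between half and all of the Bayes log-odds. The cue-free classifier therefore becomes Bayes optimal, however strong the cue is. This condition is exact: for every other amplitude law, some such model predicts the opposite of the Bayes rule at arbitrarily late times. When $G$ behaves like a power at zero, we find the limiting logit explicitly. It does not depend on the kernel, the initialization, or the cue's strength. With uniform amplitudes, small log-odds are multiplied by $\log 2$. The same law holds for $n$ samples at training times $1\ll t\ll n$, and for near-optimal squared-ReLU networks of any depth with vanishing weight decay. In the two-layer linear model where a noiseless feature keeps only the fraction $1/(1+\rho^2)$ of its response, any feature noise changes that fraction to $1/2$.

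## 1 Introduction

Suppose every training image of one class has a red tint and every image of the other has a blue tint. The tint varies in intensity but is never wrong. Shape also predicts the class, though imperfectly. A classifier can reach zero loss without using shape. After long training, what will it predict on an untinted image?

Anonymous (2027) make this measurement the basis of a test for gradient starvation. They train with an informative cue (B), no cue (W), and an uninformative cue (N), then evaluate every run without the cue. Their Theorem 2(a) treats a two-layer linear model with a perfect cue of strength $\rho$ and a noiseless weak feature. It gives

$$M_w^{\rm B}(t)/M_w^{\rm W}(t)\longrightarrow 1/(1+\rho^2),$$

where $M_w$ is the weak-feature response. The other parts of that theorem concern imperfect cues and losses with a finite minimizer. None covers a perfect cue paired with a noisy feature.

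One might expect this case to be the worst. The weak feature no longer increases the margin, so the maximum-margin linear classifier gives it weight zero. But this only shows that the diverging part of the predictor vanishes on cue-free inputs. The measurement reads the part that remains, and we determine that part.

We make three contributions. First, we identify exactly which amplitude laws guarantee, in all smooth expressive kernel models, that B keeps at least half of the Bayes logit and attains the Bayes error. Second, we compute the limiting logit and show that kernel models, the two-layer linear network, and weight-decayed deep networks share it. Third, we show that a permanent deficit against both W and N can consist entirely of an invertible change in confidence.

## 2 Related Work

**Competition between features.** Pezeshki et al. (2021) analyze starvation at the optimum of a regularized linearized model. Nagarajan et al. (2021) and Puli et al. (2023) study a perfect core feature with an imperfect shortcut, the reverse of our setting. Li (2026) and Alavi (2026) allow both features to be noisy in linear models. Here the cue separates the data, while the weak feature's log-odds can be any measurable function.

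**The bounded part of a diverging predictor.** For finite separable datasets whose support vectors span the data, Soudry et al. (2018, Theorem 4) identify the bounded correction to the maximum-margin direction. Nacson et al. (2019) extend this analysis to deep linear networks, and Ji & Telgarsky (2018) identify the offset due to a non-separable subset. These are the closest earlier results. For a one-layer linear model with constant cue amplitude, our value $1/2$ follows from the formula of Soudry et al. It reflects the fact that exponential loss is minimized by half the log-odds (Friedman et al., 2000). Our main theorems concern nonlinear predictors and zero margin, where there is no finite set of support vectors and the limit is different.

**Examples near the decision boundary.** Kühn et al. (2026) derive learning curves for a Gaussian teacher–student model from a shrinking layer of examples near the boundary. We use the same geometric picture, but ask for the value of the predictor on the boundary itself. Our proofs also use variational convergence of convex flows (Attouch, 1984) and the stability argument of Bousquet & Elisseeff (2002) and Hardt et al. (2016).

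## 3 Comparing cue-free predictions

### 3.1 A noisy feature and a perfect cue

The weak feature $x$ has law $\mu$ on a compact set $\mathcal X\subset\mathbb R^d$. The label $y\in\{-1,1\}$ satisfies $\Pr(y=1\mid x)=\sigma(\lambda(x))$, where $\sigma(m)=(1+e^{-m})^{-1}$ and the log-odds $\lambda$ are finite and measurable. Our simplest example is the *binary task*: $x$ is uniform on $\{-1,1\}$ and $\lambda(x)=\lambda_0x$ with $\lambda_0>0$.

The amplitude $\zeta\in(0,\rho]$ is independent of $(x,y)$, with $G(z)=\Pr(\zeta\le z)$. The cue $s$ equals $y\zeta$ in B, zero in W, and $\xi\zeta$ in N, where $\xi$ is an independent uniform sign. With $\ell(m)=\log(1+e^{-m})$, run B minimizes

$$L(f)=\mathbb E\,\ell\big(yf(x,y\zeta)\big).$$

We measure the *cue-free logit* $f_t(x,0)$. Run B never sees a cue-free input, and the sign of its cue is always the label.

**Definition 1 (Fading cue).** The cue *fades* if there is $D<\infty$ with $G(2z)\le D\,G(z)$ for all $z>0$. It has *index* $\gamma\in[0,\infty)$ if $G>0$ on $(0,\infty)$ and $G(vz)/G(z)\to v^\gamma$ as $z\downarrow0$, for every $v>0$.

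A cue with an index fades, and uniform amplitudes have index one. Constant amplitudes do not fade. Neither do truncated log-normal amplitudes, although they take arbitrarily small values.

### 3.2 Models

Let $\mathcal C$ consist of the functions $F$ on $\mathcal X\times[-\rho,\rho]$ with $F$ and $\partial_sF$ continuous, normed by $\|F\|_\infty+\|\partial_sF\|_\infty$. A subspace $\mathcal V\subset\mathcal C$ is *expressive* if:

1. The functions $F(\cdot,0)$ with $F\in\mathcal V$ are dense in $C(\mathcal X)$.
2. Some $F_*\in\mathcal V$ satisfies $sF_*(x,s)\ge s^2$ everywhere.

The first condition lets the model learn the weak feature. The second lets it classify perfectly by the cue's sign.

A *kernel model* is an expressive space of functions $\langle\theta,\Phi(x,s)\rangle$, where $\Phi$ and $\partial_s\Phi$ are continuous maps into a Hilbert space $\mathcal H$. We take $\mathcal H$ to be the closed span of the features and identify $\theta$ with its function. Training is $\dot f_t=-\nabla L(f_t)$ from any fixed $f_0\in\mathcal H$.

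Gaussian kernels of every bandwidth qualify, since their spaces contain all polynomials times a fixed Gaussian. So does late fusion, $f=g(x)+us$, with a universal kernel for $g$.

## 4 How much a perfect cue takes

We describe the results here and give formal statements with proofs in Appendix A.

### 4.1 Noise removes the dependence on cue strength

Train the two-layer linear model on the binary task with constant amplitude $\rho$. If each run's loss falls below $\log2$, then $M_w^{\rm B}/M_w^{\rm W}\to1/2$ for every $\rho$ and every noise level. For any other amplitude law, all limit points lie in $[1/2,1]$ (Theorem 1). For $\rho>1$, noise thus raises the fraction that the weak feature keeps.

A nonlinear model can lose much more. On the same task, a Gaussian kernel keeps the fraction $e^{-\rho^2}/(1+e^{-4\rho^2})$, about $10^{-4}$ at $\rho=3$ (Proposition 1).

### 4.2 Fading is exactly what protects the weak feature

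Let $I(x)$ be the closed interval with endpoints $\lambda(x)/2$ and $\lambda(x)$. If the cue fades, every kernel model satisfies

$$\operatorname{dist}\big(f_t(x,0),I(x)\big)\longrightarrow0\quad\text{in probability.}\tag{1}$$

Its cue-free error therefore tends to the Bayes error. If the cue does not fade, there is a four-parameter kernel model on the binary task whose cue-free logit takes arbitrarily large values of the wrong sign (Theorem 2).

### 4.3 One exponent determines the limit

If the cue has index $\gamma$, then

$$f_t(x,0)\longrightarrow\psi_\gamma(\lambda(x))\quad\text{in probability,}\tag{2}$$

where $m=\psi_\gamma(\lambda)$ is the unique solution of

$$\frac{\operatorname{Li}_\gamma(-e^{m})}{\operatorname{Li}_\gamma(-e^{-m})}=e^\lambda\tag{3}$$

and $\operatorname{Li}$ is the polylogarithm. We have $\psi_0(\lambda)=\lambda$, while $\psi_\gamma(\lambda)\to\lambda/2$ as $\gamma\to\infty$. Neither endpoint in (1) can be improved.

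For $\gamma=1$, the equation reads $\log(1+e^m)=e^\lambda\log(1+e^{-m})$, and $\psi_1'(0)=\log2$. This applies whenever a positive fraction of otherwise constant amplitudes is made uniform. However small that fraction is, the Gaussian kernel's limiting ratio rises from $10^{-4}$ to more than one half.

The reason is that late training is driven by examples with a faint cue. Averaging over their amplitudes replaces logistic loss by a new loss for $f(x,0)$. For a power law, the model's slope in $s$ only multiplies that loss by a constant at each $x$, so it cannot move the minimizer.

Both (1) and (2) hold for $n$ training examples when $t\to\infty$ and $t/n\to0$. They also hold for near-optimal squared-ReLU networks as weight decay vanishes (Theorem 3).

### 4.4 A permanent deficit with no loss of information

For $\gamma>0$, B remains underconfident. Its Brier skill, the response used for images by Anonymous (2027), stays below both references by a fixed fraction in well-specified models (Corollary 1). Yet its accuracy tends to the optimum, and the map $\psi_\gamma^{-1}$ recovers the Bayes logit.

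## 5 Discussion and conclusion

Strength and reliability do not determine what a perfect cue eventually does to a noisy feature. The frequency of its faintest values matters. When those values are common enough, the cue changes confidence by at most a factor of two in the logit and leaves the limiting decisions intact.

The results are asymptotic, and we give no rates or experiments. They assume binary labels, an independent amplitude, and predictors that are continuously differentiable in the cue, which excludes ordinary ReLU networks. For deep nonlinear networks we treat near-minimizers and do not prove that gradient flow finds them. The model in the converse is built for the given amplitude law, so particular models can succeed without fading.

## A Mathematical statements and proofs

Constants $C$ may change between lines. They do not depend on training time or sample size.

### A.1 The loss after averaging over amplitudes

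Let $\nu:(0,\infty)\to[0,\infty)$ be nondecreasing, nonzero, and of at most polynomial growth. Let $d\nu$ be its Stieltjes measure, with mass $\nu(0+)$ at zero. Define the following, where the second expressions come from Fubini's theorem:

$$\ell_\nu(m)=\int\ell(m+v)\,d\nu(v)=\int_0^\infty\sigma(-m-v)\,\nu(v)\,dv,$$

$$h_\nu(m)=\int\sigma(m-v)\,d\nu(v)=\int_0^\infty\sigma'(m-v)\,\nu(v)\,dv.$$

Put

$$J_\nu(\lambda,m)=\sigma(\lambda)\ell_\nu(m)+\sigma(-\lambda)\ell_\nu(-m),\qquad \Lambda_\nu(m)=\log\frac{h_\nu(m)}{h_\nu(-m)}.$$

**Lemma 1 (The factor of two).** *The function $\Lambda_\nu$ is odd, continuous, and strictly increasing, with $m\le\Lambda_\nu(m)<2m$ for $m>0$. The first inequality is strict unless $\nu$ is constant. The unique minimizer of $J_\nu(\lambda,\cdot)$ is $\psi_\nu(\lambda)=\Lambda_\nu^{-1}(\lambda)$, which lies between $\lambda/2$ and $\lambda$.*

*Proof.* The function $h_\nu$ is positive, continuous, and strictly increasing. For $m>0$ and $v\ge0$,

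$$e^m\le\frac{\sigma(m-v)}{\sigma(-m-v)}=\frac{1+e^{v+m}}{1+e^{v-m}}<e^{2m}.\tag{4}$$

The left inequality is equivalent to $(e^m-1)(e^v-1)\ge0$, and is strict for $v>0$. Integrating against $d\nu$ gives the bounds. Finally, $J_\nu$ is strictly convex in $m$, with derivative $\sigma(-\lambda)h_\nu(m)-\sigma(\lambda)h_\nu(-m)$. □

For $\nu(v)=v^\gamma$ we use the subscript $\gamma$. The Fermi–Dirac integral formula gives $h_\gamma(m)=-\Gamma(\gamma+1)\operatorname{Li}_\gamma(-e^m)$, so $\psi_\gamma$ agrees with (3). In particular $h_0=\sigma$ and $h_1(m)=\log(1+e^m)$, whence $\psi_1'(0)=h_1(0)/(2h_1'(0))=\log2$.

If $V$ is gamma distributed with shape $\gamma$, then $h_\gamma(m)/\Gamma(\gamma+1)=\mathbb E[e^m/(1+e^{m-V})]$. This tends to $e^m$ as $\gamma\to\infty$, so $\psi_\gamma(\lambda)\to\lambda/2$.

For a fading cue, iterating Definition 1 gives, with $\kappa=\log_2D$,

$$D^{-1}\min(1,v)^\kappa\le G(vz)/G(z)\le D\max(1,v)^\kappa\qquad(v,z>0).\tag{5}$$

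### A.2 The two-layer linear model

**Theorem 1 (Linear responses).** *On the binary task, train both layers of $f=c^\top B(s,x)^\top$ by gradient flow, at any width, and let $M_w=f(1,0)$. Suppose the losses in runs B and W each fall below $\log2$. Then $M_w^{\rm W}\to\lambda_0$, and every limit point of $M_w^{\rm B}/M_w^{\rm W}$ lies in $[1/2,1]$. The ratio tends to $1/2$ if $\zeta$ is bounded away from zero. It tends to $\psi_\gamma(\lambda_0)/\lambda_0$ if the cue has index $\gamma$.*

*Proof.* Write $\beta=(u,m)=B^\top c$ and $A=(A_s,A_w)=-\nabla_\beta L$, so that $m=M_w$. The flow gives $\dot\beta=(\|c\|^2I+B^\top B)A$ and has the standard conserved matrix $Q=BB^\top-cc^\top$.

Once the loss is below $\log2$, $\|\beta\|$ is bounded away from zero. So is $\|c\|$, because $\|\beta\|^2=\|c\|^4+c^\top Qc$. The clock $d\tau=\|c\|^2dt$ thus tends to infinity, and

$$\frac{d\beta}{d\tau}=PA,\qquad P=I+\frac{B^\top B}{\|c\|^2}=I+\frac{\beta\beta^\top}{\|c\|^4}+O(\|c\|^{-2}).$$

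The last estimate uses $\|B^\top\Pi B\|=\|\Pi Q\Pi\|\le\|Q\|$, where $\Pi$ projects onto $c^\perp$. Since $I\preceq P\preceq CI$, the function $A$ is square integrable and Lipschitz in $\tau$. Hence $A\to0$. In W this means $m\to\lambda_0$.

In B we have $A_s\ge\sigma(-\lambda_0)\,\mathbb E[\zeta]\,\sigma(|m|-\rho\max(u,0))$. Therefore $u\to\infty$, $\|c\|\to\infty$, and $\vartheta=m/u$ is eventually bounded. Let $S=\mathbb E\,\sigma(-u\zeta-mxy)$, and let $\Lambda^{(u)}$ be $\Lambda_\nu$ for $\nu=G(\cdot/u)$. Direct calculation gives

$$0<A_s\le\rho S,\qquad A_w/S=\tanh\tfrac12\big(\lambda_0-\Lambda^{(u)}(m)\big).$$

Change the clock again by $d\varsigma=S\,d\tau$. Then $|du/d\varsigma|\le C$, so $\varsigma\to\infty$ and $\int^\infty d\varsigma/u=\infty$. Because $(-\vartheta,1)$ is orthogonal to $\beta$,

$$u\,\frac{d\vartheta}{d\varsigma}=\frac{A_w-\vartheta A_s}{S}+o(1).$$

Fix $\epsilon>0$. At late times with $\vartheta\ge\epsilon$, $m$ is large, and Lemma 1 makes the right side at most $-1/2$. When $\vartheta\le-\epsilon$ it is at least $1/2$. Thus $\vartheta\to0$ and $P\to\operatorname{diag}(2,1)$, so

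$$\frac{dm}{d\varsigma}=\tanh\tfrac12\big(\lambda_0-\Lambda^{(u)}(m)\big)+o(1).$$

By Lemma 1, this drift eventually points inward, with speed bounded below, outside $[\lambda_0/2-\epsilon,\lambda_0+\epsilon]$. This proves the interval claim. If $\Lambda^{(u)}$ converges pointwise to an increasing bijection $\Lambda$, the same argument at $\Lambda^{-1}(\lambda_0)\pm\epsilon$ gives $m\to\Lambda^{-1}(\lambda_0)$.

If $\zeta$ is bounded away from zero, then $\mathbb E\,\sigma(m-u\zeta)\sim e^m\,\mathbb Ee^{-u\zeta}$, so $\Lambda(m)=2m$. If the cue has index $\gamma$, (5) and dominated convergence give $\mathbb E\,\sigma(m-u\zeta)/G(1/u)\to h_\gamma(m)$, so $\Lambda=\Lambda_\gamma$. □

### A.3 Kernel models with a fading cue

**Theorem 2 (The exact condition and the limit).**

*(a) If the cue fades, then (1) holds for every $\mu$, $\lambda$, kernel model, and initialization. The error of $\operatorname{sign}f_t(x,0)$ tends to the Bayes error of predicting $y$ from $x$.*

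*(b) If the cue has index $\gamma$, then (2) holds as well.*

*(c) If the cue does not fade, there is a four-parameter kernel model such that, on every binary task, training from zero gives $f_t(x,0)=m(t)x$ with $\liminf_{t\to\infty}m(t)=-\infty$.*

Assume for this subsection that the cue fades. Fix $q>0$; for kernel models we take $q=2$. Define

$$R_t=\inf\{R>0:R^q\ge tG(1/R)\},$$

$$\nu_t(v)=tR_t^{-q}G(v/R_t),\qquad \mathcal E_t(F)=tR_t^{-q}L(R_tF).$$

Then $R_t\to\infty$. The inequality defining $R_t$ holds at $2R_t$ and fails at $R_t/2$. Together with (5), this gives

$$C^{-1}\min(1,v)^\kappa\le\nu_t(v)\le C\max(1,v)^\kappa.\tag{6}$$

In particular, $tR_t^{-q}=\nu_t(\rho R_t)$ is bounded below and grows at most polynomially in $R_t$.

By Helly's selection theorem, every sequence of times tending to infinity has a subsequence on which $\nu_t$ converges pointwise to some $\nu$ satisfying (6). **Limits below are taken along such a subsequence.** To prove convergence in probability, it suffices to prove it along a further subsequence.

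For a slope $u>0$, put $\nu^u=\nu(\cdot/u)$, and put $\nu^0\equiv\nu(\infty)$. Write

$$J(x,u,m)=J_{\nu^u}(\lambda(x),m),\qquad e(x,u)=\inf_mJ(x,u,m).$$

We set $J=\infty$ if $m=\pm\infty$, or if $u=0$ and $\nu(\infty)=\infty$. The function $J$ is nonincreasing in $u$, and is right-continuous in $u$ by monotone convergence.

Call $F\in\mathcal C$ *separating* if $yF(x,y\zeta)\ge0$ almost surely. Both labels occur at each $x$, and arbitrarily small amplitudes occur. A separating $F$ therefore has $F(x,0)=0$ and $u_F(x):=\partial_sF(x,0)\ge0$ for $\mu$-almost every $x$. Set

$$\mathcal E(F)=\int e(x,u_F(x))\,d\mu(x)$$

for separating $F$, and $\mathcal E(F)=\infty$ otherwise.

**Lemma 2 (The loss determines the cue-free logit).**

*(i) If $F_t\to F$ in $\mathcal C$, then $\liminf\mathcal E_t(F_t)\ge\mathcal E(F)$.*

*(ii) If in addition $\limsup\mathcal E_t(F_t)\le\mathcal E(F)<\infty$, then $f_t=R_tF_t$ satisfies (1). It satisfies (2) when the cue has an index.*

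*(iii) If $\mathcal V$ is expressive, $\mathcal E(F)<\infty$, and $\delta>0$, then some $g\in\mathcal V$ satisfies*

$$\limsup\mathcal E_t(F+\delta F_*+g/R_t)\le\mathcal E(F)+\delta.$$

*Proof.* (i) If $F$ is not separating, then $L(R_tF_t)\to\infty$ and the claim follows. Otherwise write

$$m_t(x)=R_tF_t(x,0),\qquad Z_t(x)=tR_t^{-q}\,\mathbb E\big[\ell(yR_tF_t(x,y\zeta))\mid x\big].$$

Fix $x$ with $u_F(x)\ge0$, and fix $w>u_F(x)$. There is $z_0>0$ such that $\partial_sF_t(x,s)\le w$ for $|s|\le z_0$ and all large $t$. For $\zeta\le z_0$, the margin is then at most $ym_t(x)+R_tw\zeta$. Discarding larger amplitudes gives

$$Z_t(x)\ge\sum_{y=\pm1}\sigma(y\lambda(x))\int_0^{R_twz_0}\sigma(-ym_t(x)-v)\,\nu_t(v/w)\,dv.$$

Take any subsequence on which $m_t(x)\to m\in[-\infty,\infty]$. Fatou's lemma, followed by $w\downarrow u_F(x)$, shows that along it

$$\liminf Z_t(x)\ge J(x,u_F(x),m).\tag{7}$$

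Hence $\liminf Z_t(x)\ge e(x,u_F(x))$ along the whole sequence. Fatou's lemma in $x$ proves (i).

(ii) We use the following form of Scheffé's lemma. If $Z_t,Z\ge0$, $\liminf Z_t\ge Z$ almost everywhere, and $\limsup\int Z_t\le\int Z<\infty$, then $Z_t\to Z$ in $L^1$. Indeed, $\int(Z-Z_t)_+\to0$ by dominated convergence, and the bound on the integrals controls the other part.

Thus $Z_t\to e(\cdot,u_F)$ in $L^1$. Every subsequence has a further subsequence on which this holds almost everywhere. On it, (7) forces every limit point of $m_t(x)$ to minimize $J(x,u_F(x),\cdot)$. Lemma 1 now gives

$$m_t(x)\to\psi_{\nu^{u_F(x)}}(\lambda(x))\in I(x).$$

If the cue has index $\gamma$, then $\nu(v)=\nu(1)v^\gamma$. Every finite $\nu^u$ is a positive multiple of $v^\gamma$, so the limit is $\psi_\gamma(\lambda(x))$.

(iii) Fix $g\in\mathcal V$. Put $V_t=F+\delta F_*+g/R_t$ and $w(x)=u_F(x)+\delta/2$. We have $F_*(x,0)=0$ and $\partial_sF_*(x,0)\ge1$. By uniform continuity, there is $z_0>0$ with $\partial_sV_t(x,s)\ge w(x)$ for all $x$, all $|s|\le z_0$, and large $t$.

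For $\zeta\le z_0$, the margin of $R_tV_t$ is almost surely at least $yg(x,0)+R_tw(x)\zeta$. For $\zeta>z_0$, it is at least $R_t\delta z_0-\|g\|_\infty$. The latter examples contribute $o(1)$ to $\mathcal E_t$, since its prefactor is polynomial in $R_t$. Using $w\ge\delta/2$, (6), and dominated convergence,

$$\limsup\mathcal E_t(V_t)\le\int J(x,w(x),g(x,0))\,d\mu(x).$$

It remains to choose $g$. Truncate the minimizer of $J(x,w(x),\cdot)$ to $[-T,T]$. By convexity its cost is at most $J(x,w(x),0)\le C$. As $T\to\infty$, the integrated cost therefore tends to $\int e(x,w(x))\,d\mu\le\mathcal E(F)$. For fixed $T$, approximate the truncation almost everywhere by uniformly bounded continuous functions, and approximate those uniformly by functions $g(\cdot,0)$. Bounded convergence completes the proof. □

We need two facts about convex gradient flows. First, for a nonnegative smooth convex loss $L$ and any $V\in\mathcal H$,

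$$\max\Big\{t^2\|\nabla L(f_t)\|^2,\ 2\int_0^tL(f_\tau)\,d\tau\Big\}\le\|f_0-V\|^2+2tL(V).\tag{8}$$

This follows because convexity makes both of these quantities nonincreasing:

$$\|f_t-V\|^2+2\int_0^t\big(L(f_\tau)-L(V)\big)\,d\tau,$$

$$\|f_t-V\|^2+2t\big(L(f_t)-L(V)\big)+t^2\|\nabla L(f_t)\|^2.$$

The second fact is the following published result.

**Attouch's theorem** (Attouch, 1984, Theorems 3.66 and 3.74). *Let $\mathcal E_j\ge0$ be continuous convex functions on a Hilbert space, and let $\mathcal E\not\equiv\infty$. Suppose that $\liminf\mathcal E_j(F_j)\ge\mathcal E(F)$ along all weakly convergent subsequences $F_j\rightharpoonup F$. Suppose also that each $F$ is the norm limit of some $V_j$ with $\mathcal E_j(V_j)\to\mathcal E(F)$. If the initial points converge in norm to a point in the closure of $\{\mathcal E<\infty\}$, then the gradient flows of $\mathcal E_j$ converge in norm, at every time, to the subgradient flow of $\mathcal E$.*

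*Proof of Theorem 2(a,b).* The maps $\Phi$ and $\partial_s\Phi$ have compact ranges, so weak convergence in $\mathcal H$ implies convergence in $\mathcal C$. Lemma 2(i) thus gives the first hypothesis of Attouch's theorem. Lemma 2(iii), with $\delta\to0$ slowly enough, gives the second.

The curve $\tau\mapsto f_{t\tau}/R_t$ is the gradient flow of $\mathcal E_t$. Its initial point tends to zero, which lies in the required closure because $\mathcal E(\delta F_*)<\infty$ for every $\delta>0$. Taking $\tau=1$ shows that $F_t=f_t/R_t$ converges in norm to some $F$.

By (6), $\mathcal E_t(F_*)\le\ell_{\nu_t}(0)\le C$. Choosing $V=R_tF_*$ in (8) gives

$$\|\nabla L(f_t)\|\le CR_t/t,\qquad tL(f_t)\le\int_0^tL(f_\tau)\,d\tau\le CR_t^2.\tag{9}$$

Hence $\|\nabla\mathcal E_t(F_t)\|\le C$ and $\mathcal E(F)<\infty$. Choose $V_t\to F$ with $\mathcal E_t(V_t)\to\mathcal E(F)$. Convexity yields

$$\mathcal E_t(F_t)\le\mathcal E_t(V_t)+C\|F_t-V_t\|\longrightarrow\mathcal E(F).\tag{10}$$

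Lemma 2(ii) proves (1) and (2). Where $\lambda(x)\ne0$, a logit that fails to have the Bayes sign is at distance at least $|\lambda(x)|/2$ from $I(x)$. This gives the claim about errors. □

### A.4 Cues that do not fade

*Proof of Theorem 2(c).* Let $\phi(u)=\mathbb Ee^{-u\zeta}$. We first show that $\inf_{u>0}\phi(2u)/\phi(u)=0$, a Tauberian fact of the kind studied by de Haan & Stadtmüller (1985). Suppose instead that the ratio is always at least $c>0$, and put $b=\log(2/c)$. Splitting at $\zeta=b/u$ gives $\phi(2u)\le G(b/u)+e^{-b}\phi(u)$. Hence

$$G(b/u)\ge\tfrac c2\,\phi(u)\ge\tfrac c2\,e^{-2b}G(2b/u)$$

for all $u$, and the cue would fade.

Since the ratio is at least $e^{-u\rho}$, there are $u_j\to\infty$ with $\epsilon_j=\phi(2u_j)/\phi(u_j)\to0$. Put

$$b_j=\min\{\tfrac12\log(1/\epsilon_j),\sqrt{u_j}\},\qquad z_j=b_j/(2u_j).$$

Pass to a subsequence on which $1\le b_j\uparrow\infty$ and $z_j\downarrow0$ strictly. Choose a continuous nondecreasing $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and has $\omega(z_j)=b_j^{-1/2}$. Define the $C^1$ function $\chi(s)=s+\int_0^s\omega$.

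On $\{\zeta<2z_j\}$ we have $e^{-u_j\chi(\zeta)}\le e^{b_j}e^{-2u_j\zeta}$. On its complement, $u_j(\chi(\zeta)-\zeta)\ge u_jz_j\omega(z_j)=\sqrt{b_j}/2$. Therefore

$$\frac{\mathbb Ee^{-u_j\chi(\zeta)}}{\phi(u_j)}\le\sqrt{\epsilon_j}+e^{-\sqrt{b_j}/2}\longrightarrow0.\tag{11}$$

Take the model $f(x,s)=x\,(m_x+u_x\chi(xs))$, with one parameter pair for each $x=\pm1$. It is expressive, with $F_*=x\chi(xs)$. From zero, both pairs follow the same trajectory $(m,u)$. Writing

$$r_+=\sigma(\lambda_0)\,\mathbb E\,\sigma(-m-u\chi(\zeta)),\qquad r_-=\sigma(-\lambda_0)\,\mathbb E\,\sigma(m-u\zeta),$$

we have $\dot m=(r_+-r_-)/2$ and $0<\dot u\le\rho(r_++r_-)$. Since $\chi(\zeta)\ge\zeta$, (4) gives $r_+\le r_-$ whenever $m\ge\lambda_0$. Thus $m\le\lambda_0$ at all times.

Suppose $m$ is also bounded below. Then $u\to\infty$, since otherwise $\dot u$ would stay bounded away from zero. Fix $T>0$. While $u\in[u_j,u_j+T]$,

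$$r_+\le C\,\mathbb Ee^{-u_j\chi(\zeta)},\qquad r_-\ge C^{-1}e^{-T\rho}\phi(u_j).$$

For large $j$, (11) gives $r_+\le r_-/3$ throughout this interval. Hence $dm/du\le-1/(4\rho)$, and $m$ falls by at least $T/(4\rho)$. As $T$ is arbitrary, this contradicts boundedness. □

**Proposition 1 (Constant amplitude in a Gaussian kernel).** *On the binary task with $\zeta\equiv\rho$, kernel $e^{-(x-x')^2-(s-s')^2}$, and $f_0=0$,*

$$f_t(x,0)\longrightarrow\frac{e^{-\rho^2}}{1+e^{-4\rho^2}}\,\lambda(x).$$

*Proof.* By symmetry, the kernel centered at $(x,y\rho)$ has coefficient $y\alpha_\pm$ according to the sign of $xy$. The corresponding margins $m_\pm$ satisfy $\dot\alpha_\pm=\frac12\sigma(\pm\lambda_0)\sigma(-m_\pm)$. With $k=e^{-4}$ and $g=e^{-4\rho^2}$,

$$m_+\pm m_-=(1\pm k)(1\mp g)(\alpha_+\pm\alpha_-),\qquad f(x,0)=\frac{e^{-\rho^2}(m_+-m_-)}{1+g}\,x.$$

The data are separable, so (8) gives $L\to0$ and $m_\pm\to\infty$. For $\Delta=m_+-m_-$, it follows that

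$$\frac{d\Delta}{d(m_++m_-)}=\frac{(1-k)(1+g)}{(1+k)(1-g)}\tanh\tfrac12(\lambda_0-\Delta)+o(1).$$

Hence $\Delta\to\lambda_0$. □

### A.5 Finite samples and deep networks

**Theorem 3 (Two further training procedures).** *Suppose the cue fades. In both settings below, (1) holds, and (2) holds if the cue has an index.*

*(a) A kernel model is trained by gradient flow on $n$ independent examples until time $t=t_n$, where $t_n\to\infty$ and $t_n/n\to0$. Probability is over the sample and the test input.*

*(b) The predictor $f_t$ is a fully connected network with a fixed number $k\ge1$ of hidden layers, activation $\max(z,0)^2$, and biases in the first layer only. Its objective $L+\|\theta\|^2/t$ is within a factor $1+o(1)$ of the infimum over all widths and weights, as $t\to\infty$.*

*Proof.* (a) Let $\hat L$ and $\hat f$ be the empirical loss and flow, and let $K=\sup\|\Phi\|$. Keep $f_t$, $F_t$, and $F$ as in the proof of Theorem 2. Monotonicity of $\nabla\hat L$ gives

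$$\|\hat f_t-f_t\|\le\int_0^t\|\nabla\hat L(f_\tau)-\nabla L(f_\tau)\|\,d\tau.$$

The population path is deterministic and $\sigma(-m)^2\le\ell(m)$. The integrand therefore has second moment at most $K^2L(f_\tau)/n$. By Cauchy–Schwarz and (9),

$$\mathbb E\|\hat f_t-f_t\|^2\le CR_t^2\,t/n.$$

Thus $\hat F_t=\hat f_t/R_t\to F$ in mean square.

Applying (8) to $\hat L$ with $V=R_tF_*$ gives $\mathbb E\|\nabla\hat L(\hat f_t)\|^2\le CR_t^2/t^2$. Convexity and Cauchy–Schwarz then give

$$\mathbb E\hat L(\hat f_t)\le L(f_t)+C\,\frac{R_t^2}{t}\sqrt{t/n}.$$

Replacing one example changes $\nabla\hat L$ by at most $2K/n$ everywhere. By monotonicity, it changes every logit of $\hat f_t$ by at most $2K^2t/n$. Since $\log\ell$ is 1-Lipschitz, exchanging a training example with an independent test example yields

$$\mathbb EL(\hat f_t)\le e^{2K^2t/n}\,\mathbb E\hat L(\hat f_t).$$

Together with (10), these bounds give $\limsup\mathbb E\,\mathcal E_t(\hat F_t)\le\mathcal E(F)$.

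Pass to a subsequence on which $\hat F_t\to F$ almost surely. Lemma 2(i) and Scheffé's lemma give $\mathcal E_t(\hat F_t)\to\mathcal E(F)$ in $L^1$, hence almost surely along a further subsequence. Lemma 2(ii) then applies to almost every realization of the samples.

(b) Let $\Omega_0(F)$ be the infimum of $\|\theta\|^2$ over networks computing $F$, and let $\Omega$ be its lower semicontinuous envelope on $\mathcal C$. The network is homogeneous of degree $2^{k+1}-1$ in $\theta$, and two networks can be placed in parallel. With $q=2/(2^{k+1}-1)$, this gives

$$\Omega(RF)=R^q\,\Omega(F)\quad(R>0),\qquad \Omega(F+g)\le\Omega(F)+\Omega(g).$$

On Euclidean balls, the coordinatewise activation and its Jacobian are bounded and Lipschitz, uniformly in the width. A bound on $\|\theta\|$ therefore bounds the network, its input gradient, and the Lipschitz constant of that gradient. By Arzelà–Ascoli, $\Omega$ has compact sublevel sets in $\mathcal C$.

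The networks form an expressive space $\mathcal V$. They include all functions $(w^\top x+b)_+^{2^k}$, and ridge functions of a continuous nonpolynomial activation span a dense subspace of $C(\mathcal X)$ (Leshno et al., 1993). We may take $F_*=(\rho+1+s)^{2^k}-(\rho+1-s)^{2^k}$.

Use the scaling of Appendix A.3 with this $q$, and put $F_t=f_t/R_t$. Since $L$ is continuous on $\mathcal C$, replacing $\Omega_0$ by $\Omega$ does not change the infimum of the objective. Hence

$$\mathcal E_t(F_t)+\Omega(F_t)\le(1+o(1))\inf_{V\in\mathcal C}\{\mathcal E_t(V)+\Omega(V)\}.$$

The choice $V=F_*$ bounds the right side. Along a subsequence, $F_t\to F$ in $\mathcal C$ with $\mathcal E(F)$ and $\Omega(F)$ finite. The comparison function from Lemma 2(iii) now gives

$$\limsup\{\mathcal E_t(F_t)+\Omega(F_t)\}\le\mathcal E(F)+\delta+\Omega(F)+\delta^q\,\Omega(F_*),$$

because $\Omega(g/R_t)\to0$. Let $\delta\to0$ and use $\liminf\Omega(F_t)\ge\Omega(F)$. We obtain $\limsup\mathcal E_t(F_t)\le\mathcal E(F)$, and Lemma 2(ii) applies. □

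### A.6 The three-run comparison

For balanced classes, Brier skill on cue-free inputs is

$$M(f)=1-4\,\mathbb E\,\sigma(-yf(x,0))^2=M^*-4\,\mathbb E\big[\sigma(f(x,0))-\sigma(\lambda(x))\big]^2,$$

where $M^*=\mathbb E\tanh^2(\lambda/2)$ and the squares are inside the expectations. The accumulated deficit of Anonymous (2027) against a reference $Y$ is

$$a_{{\rm B}|Y}(H)=\frac{\int_0^H(M^Y-M^{\rm B})\,dt}{\int_0^H[M^Y]_+\,dt}.$$

**Corollary 1 (A deficit in confidence alone).** *Suppose the classes are balanced, $M^*>0$, the cue has index $\gamma>0$, and the kernel model contains $(x,s)\mapsto\lambda(x)$. For $Y\in\{{\rm W},{\rm N}\}$, both $1-M^{\rm B}(t)/M^Y(t)$ and $a_{{\rm B}|Y}(H)$ converge to*

$$\frac4{M^*}\,\mathbb E\Big[\big(\sigma(\lambda)-\sigma(\psi_\gamma(\lambda))\big)^2\Big]>0.$$

*The cue-free errors of all three runs converge to the Bayes error.*

*Proof.* The function $\lambda$ minimizes both reference losses. Each reference flow is therefore bounded, and by (8) its weak limit points are minimizers. Strict convexity of the conditional loss forces any minimizer to equal $\lambda(x)$ on almost every training input. For N, continuity and $G>0$ extend this equality to $(x,0)$.

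Both reference logits thus tend to $\lambda$ in probability, while B's logit tends to $\psi_\gamma(\lambda)$ by Theorem 2. Bounded convergence gives the response limits, and averaging over time gives the limit of the area. Positivity follows from the strict inequality in Lemma 1. All three limiting logits have the sign of $\lambda$. □

The corollary concerns the late-time gap and the accumulated deficit. The remaining condition in the criterion of Anonymous (2027), at the reference's first target crossing, depends on the finite-time trajectory.
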